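# The Size of Decentralized Abstractions for Multi-Agent Systems with Short Time Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many cells a well posed decentralized abstraction needs when the time step $\delta t$ is prescribed and short. The agents are single integrators in $\mathbb R^n$, $n\ge2$, with Lipschitz couplings bounded by $M$ and free inputs bounded by $v_{\max}<M$. The conditions of Boskos and Dimarogonas require at least order $\delta t^{-n}$ cells per unit volume. Let
$$\kappa:=\max\{2,\lceil n(1-v_{\max}^2/M^2)\rceil\}.$$
For a fixed, sufficiently small bound on the cell diameter, we construct well posed discretizations with $O(\delta t^{-\min\{\kappa+1,n\}})$ cells per unit volume. For saturated consensus or repulsion couplings, we prove that order $\delta t^{-\kappa}$ is necessary, whatever the shape of the cells. On explicit intervals of $v_{\max}/M$ the upper and lower bounds agree up to constants, and every exponent $2,\dots,n$ occurs. In particular, for these couplings the optimal order is $\delta t^{-2}$ in every dimension once $v_{\max}$ is close enough to $M$, and it is $\delta t^{-n}$ if $M>\sqrt n\,v_{\max}$.

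## 1. Introduction

Discrete abstractions make it possible to plan for a continuous control system by searching a graph [13], [15]. Their main cost is the number of states, which for a grid is the $n$-th power of the number of points per axis. The time step is often not a free design parameter. It is shared by all agents, and timed tasks may require it to be short. It is therefore natural to ask how fast an abstraction must grow as the time step decreases.

Boskos and Dimarogonas [2] introduced decentralized abstractions for agents whose coupling dominates their free input. They call a discretization well posed if each agent, knowing its own cell and those of its neighbors, can guarantee the cell it will occupy one step later. Their sufficient conditions imply that cells have diameter at most $v_{\max}\delta t$, so at least order $\delta t^{-n}$ cells per unit volume are used. Later work treats motion planning [3], larger neighborhoods [4], and online and finite horizon models [5], [6]. To our knowledge, these constructions all steer a whole cell to one point and have the same order. Lower bounds on abstraction size were obtained by Delimpaltadakis and Gleizer [9] for a different problem, the average accuracy of nondeterministic abstractions of autonomous systems.

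Here we show that the exponent $n$ is in general not optimal. The right exponent is governed by the ratio $\alpha:=v_{\max}/M$. For saturated consensus or repulsion, and a fixed small bound on the cell diameter, it lies between $\kappa$ and $\kappa+1$, where $\kappa=\max\{2,\lceil n(1-\alpha^2)\rceil\}$. We determine it exactly on a sequence of intervals of $\alpha$. For example, it is $2$ in the plane for all $\alpha<1$. In $\mathbb R^3$ it is $2$ for $\pi/4<\alpha<1$ and $3$ for $\alpha<1/\sqrt3$. Between the intervals a gap of one remains. The upper bounds hold for all bounded Lipschitz couplings and use thin, interlaced cells. The lower bounds need no regularity of the cells.

The proof of the lower bound borrows several ideas. Wang [14] bounds the memory needed for deterministic approximate counting by labeling states with sets and showing that the labels must grow. Averages of support functions serve as potentials in convex body chasing [8]. We use penalized maximization in the manner of Ekeland [10], with a term similar to the width functions of [1]. The final step is a deterministic variant of Eldan's stochastic localization [11], in the form used by Klartag [12] to concentrate a Gaussian near a low-dimensional affine subspace.

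## 2. Preliminaries and Notation

Throughout, $n\ge2$. We write $|x|$ for the Euclidean norm, $B(R)$ for the closed ball of radius $R$ about the origin, and $A+A'$ for the Minkowski sum. Let $\sigma$ be the uniform probability measure on the unit sphere, whose variable is always $u$. For continuous functions on the sphere, set
$$\langle p,g\rangle:=\int pg\,d\sigma,\qquad \|g\|:=\int|g|\,d\sigma .$$
The support function of a nonempty bounded set $A$ is $h_A(u):=\sup_{x\in A}x\cdot u$.

The *diameter* of a family $\mathcal A=\{A_l\}_{l\in\mathcal I}$ is the supremum of the diameters of its members. Its *density* is
$$\rho(\mathcal A):=\liminf_{R\to\infty}\frac{\#\{l:A_l\cap B(R)\ne\emptyset\}}{\operatorname{vol}B(R)} .$$
Our upper bounds also hold with $\limsup$. If the density is finite, every bounded set meets only finitely many members.

For $2\le k\le n$, define
$$\beta_k:=\int\sqrt{u_k^2+\dots+u_n^2}\;d\sigma,\qquad \gamma_k:=\sqrt{\frac{n-k+1}{n}} .$$
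These are the $L^1$ and $L^2$ norms of the same nonconstant function, so $\beta_k<\gamma_k$. For $n=3$ we have $\beta_2=\pi/4$. As $n\to\infty$, $\beta_{n-1}\sim\sqrt{\pi/(2n)}$.

## 3. Abstractions for Multi-Agent Systems

We use the model of [2]. The agents obey
$$\dot x_i=f_i(x_i,\mathbf x_i)+v_i,\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N, \tag{3.1}$$
where $\mathbf x_i$ lists the states of the neighbors $j\in\mathcal N_i$ of agent $i$. Each $f_i$ satisfies $|f_i|\le M$ and is Lipschitz, with constant $L_1$ in $\mathbf x_i$ and $L_2$ in $x_i$. The free inputs are bounded by $v_{\max}=\alpha M$, where $0<\alpha<1$. Put
$$L:=\max_i\big(L_2+L_1\sqrt{|\mathcal N_i|}\big),\qquad R_{\max}:=(M+v_{\max})\delta t .$$

**Definition 3.1** ([2]). A *cell decomposition* $\mathcal S=\{S_l\}_{l\in\mathcal I}$ is a countable cover of $\mathbb R^n$ with finite diameter $d_{\max}$, whose members have nonempty, connected and pairwise disjoint interiors.

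**Definition 3.2** ([2]). Fix cells $S_{l_j}$ for $j\in\{i\}\cup\mathcal N_i$. A feedback law $\phi_i(t,x_i,\mathbf x_i;x_{i0})$ has *property (P)* if the following hold.

- For each value of the parameter $x_{i0}$, it is defined on a time interval extending beyond $\delta t$ and is locally Lipschitz.
- $|\phi_i|\le v_{\max}$ whenever $t\in[0,\delta t]$, $x_{i0}\in S_{l_i}$, and $x_j\in S_{l_j}+B(R_{\max})$ for all $j\in\{i\}\cup\mathcal N_i$.

The discretization $\mathcal S-\delta t$ is *well posed* if, for every $i$ and every such choice of cells, there are a cell $S_{l'}$ and a law $\phi_i$ with property (P) such that $v_i=\phi_i$, with $x_{i0}=x_i(0)$, gives $x_i(\delta t)\in S_{l'}$. This must hold for all initial states compatible with the chosen cells and all laws with property (P) used by the other agents.

By [2, Proposition 3.5], when all agents use laws with property (P), the solution exists on $[0,\delta t]$ and the inputs along it are bounded by $v_{\max}$. Hence no agent moves farther than $R_{\max}$.

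The next two propositions translate well posedness into geometry. The first cancels the variation of the coupling, as in [2], but lets the endpoint depend on the initial state.

**Proposition 3.3.** *Let $0<\varepsilon<\alpha$ and $L(d_{\max}+R_{\max})\le\varepsilon M$. Suppose that for every $l$ and every $w\in B(M\delta t)$ there is $l'$ with*
$$S_l+w\subset S_{l'}+B\big((\alpha-\varepsilon)M\delta t\big). \tag{3.2}$$
*Then $\mathcal S-\delta t$ is well posed.*

*Proof.* Choose a point in each of the given cells of $i$ and its neighbors, and let $\bar f$ be the value of $f_i$ at these points. Apply (3.2) with $l=l_i$ and $w=\bar f\delta t$. For each $x_{i0}\in S_{l_i}$ we obtain $y(x_{i0})\in S_{l'}$ with
$$|y(x_{i0})-x_{i0}-\bar f\delta t|\le(\alpha-\varepsilon)M\delta t .$$
Set $y(x_{i0}):=x_{i0}$ elsewhere, and define
$$\phi_i:=\frac{y(x_{i0})-x_{i0}}{\delta t}-f_i(x_i,\mathbf x_i).$$
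This law is Lipschitz for each $x_{i0}$. On the set specified in (P),
$$|\phi_i|\le(\alpha-\varepsilon)M+|f_i-\bar f|\le(\alpha-\varepsilon)M+L(d_{\max}+R_{\max})\le v_{\max}.$$
In closed loop, agent $i$ has constant velocity and reaches $y(x_{i0})$ at time $\delta t$. ∎

For the converse we assume that at least one agent $i$ has $\mathcal N_i\neq\emptyset$ and the coupling
$$f_i=\operatorname{sat}_M\Big(\lambda\sum_{j\in\mathcal N_i}(x_j-x_i)\Big),\qquad\lambda\ne0, \tag{3.3}$$
where $\operatorname{sat}_M$ is the nearest point projection onto $B(M)$. This is saturated consensus if $\lambda>0$ and saturated repulsion if $\lambda<0$. The couplings of the other agents are arbitrary within the model.

**Definition 3.4.** Consider a cover $\{A_l\}$ of $\mathbb R^n$ by nonempty sets, with finite diameter and finite density, and write $h_l:=h_{A_l}$. The cover is *stable* if for every $l$ and every unit vector $\xi$ there is $l'$ with
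$$h_{l'}(u)\ge h_l(u)+\xi\cdot u-\alpha\qquad\text{for all unit vectors }u. \tag{3.4}$$

**Proposition 3.5.** *Assume (3.3). If $\mathcal S-\delta t$ is well posed and $\rho(\mathcal S)<\infty$, then $\{S_l/(M\delta t)\}$ is stable.*

*Proof.* Fix $l$ and $\xi$. Start agent $i$ in $S_l$ and all its neighbors at $s\operatorname{sign}(\lambda)\xi$, with $s>0$. Let every agent other than $i$ use the zero input, and let $l'(s)$ be the successor provided by Definition 3.2.

No agent moves farther than $R_{\max}$. Thus, as $s\to\infty$, we have $f_i\to M\xi$ uniformly over $t\in[0,\delta t]$ and $x_i(0)\in S_l$. Integrating (3.1) gives
$$S_l+M\delta t\,\xi\subset S_{l'(s)}+B\big(v_{\max}\delta t+o(1)\big).$$
Only finitely many cells meet $S_l+B(R_{\max})$, so $l'(s)$ is constant along some sequence $s\to\infty$. Taking support functions and passing to the limit gives (3.4) after rescaling. ∎

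## 4. Well Posed Space-Time Discretizations with Few Cells

The abstraction below records $k-1$ coordinates of an agent precisely, the remaining coordinates coarsely, and the value of a clock. During each step the uncertainty grows by a disc in the unrecorded directions, while the free input shrinks it in all directions. The recorded subspace changes periodically, so that the discs add up to almost a ball. The radius of this ball grows at a rate close to $\beta_kM$, which the free input can offset when $\alpha>\beta_k$.

**Theorem 4.1.** *Suppose that $2\le k\le n-1$ and $\alpha>\beta_k$, or that $k=n$. There are $c_0,C>0$, depending only on $n$ and $\alpha$, with the following property. Whenever $M\delta t\le c_0D$, there is a cell decomposition $\mathcal S$ into finite unions of cubes with*
$$d_{\max}\le D,\qquad \rho(\mathcal S)\le C\,(M\delta t)^{-k}D^{k-n},$$
*such that $\mathcal S-\delta t$ is well posed for every system (3.1) with $LD\le c_0M$.*

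*Proof.* Choose the unit of length so that $M\delta t=1$. It suffices to establish the two bounds and (3.2) for some $\varepsilon=\varepsilon(n,k,\alpha)$. Indeed, if $c_0\le\varepsilon/3$, then $L(d_{\max}+R_{\max})\le3LD\le\varepsilon M$, and Proposition 3.3 applies.

For $k=n$, take $\varepsilon=\alpha/2$ and a grid of cubes of diameter $\alpha/2$. From now on let $k\le n-1$, so that $n\ge3$. Put $\beta:=\beta_k$ and $\varepsilon:=(\alpha-\beta)/6$.

**STEP 1: A periodic sequence of convex shapes.**

By Fact I in the Appendix, there are subspaces $F_1,\dots,F_m$ of dimension $n-k+1$ whose unit balls $U_s:=F_s\cap B(1)$ satisfy
$$U_1+\dots+U_m\subset B\big(m(\beta+\varepsilon)\big). \tag{4.1}$$
Require $c_0\le1/(5m)$ and let $K:=\lfloor D/(5m)\rfloor\ge1$. For integers $0\le t<mK$, call $s(t):=\lfloor t/K\rfloor+1$ the phase of $t$. For $0\le t\le mK$, define
$$r_t:=(\beta+2\varepsilon)(mK-t)+\varepsilon K\lfloor t/K\rfloor,\qquad C_t:=B(r_t)+\sum_{0\le\tau<t}U_{s(\tau)} .$$
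Since $\beta+2\varepsilon<1$, every $C_t$ lies in $B(2mK)$. By (4.1),
$$C_{mK}\subset B\big(\varepsilon mK+(\beta+\varepsilon)mK\big)=C_0. \tag{4.2}$$

**STEP 2: A cover by translates of these shapes.**

Let $\Gamma_s$ be the sum of a cubic lattice of spacing $\varepsilon/\sqrt n$ in $F_s^\perp$ and a cubic lattice of spacing $\varepsilon K/\sqrt n$ in $F_s$. Every point of $F_s^\perp$ is within $\varepsilon$ of $\Gamma_s$, and every point of $\mathbb R^n$ is within $\varepsilon K$ of $\Gamma_s$.

Let $\{A_l\}$ consist of the sets $z+C_t$ with $0\le t<mK$ and $z\in\Gamma_{s(t)}$. Those with $t=0$ already cover $\mathbb R^n$. The number of members meeting any ball of radius $R\ge K$ is at most a constant, depending only on $n$ and $\alpha$, times
$$K\cdot R^{k-1}\cdot(R/K)^{n-k+1}=R^nK^{k-n}. \tag{4.3}$$

We claim that for each $l$ and $|w|\le1$ there is $l'$ with
$$A_l+w\subset A_{l'}+B(\beta+3\varepsilon). \tag{4.4}$$
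Let $A_l=z+C_t$ and $s=s(t)$. Rounding the component of $w$ in $F_s^\perp$ gives $z'\in\Gamma_s$ with $z+w\in z'+U_s+B(\varepsilon)$.

If $K$ does not divide $t+1$, the phase is unchanged and $C_t+U_s=C_{t+1}+B(\beta+2\varepsilon)$. Then (4.4) holds with $A_{l'}=z'+C_{t+1}$.

If $K$ divides $t+1$, then
$$C_t+U_s+B(\varepsilon K)=C_{t+1}+B(\beta+2\varepsilon).$$
Choose $z''\in\Gamma_{s+1}$ within $\varepsilon K$ of $z'$, where $\Gamma_{m+1}:=\Gamma_1$. Take $A_{l'}=z''+C_{t+1}$ if $t+1<mK$. Otherwise take $A_{l'}=z''+C_0$ and use (4.2). This proves (4.4).

**STEP 3: From the cover to a cell decomposition.**

Fact II in the Appendix gives a cell decomposition $\{S_l\}$ into finite unions of cubes, with the same index set, such that $S_l\subset A_l+B(\varepsilon)$ and $A_l\subset S_l+B(\varepsilon)$. By (4.4),
$$S_l+w\subset S_{l'}+B(\beta+5\varepsilon)=S_{l'}+B(\alpha-\varepsilon),$$
which is (3.2). Moreover, $d_{\max}\le4mK+2\varepsilon\le D$. The density bound follows from (4.3), because $K\ge D/(10m)$. ∎

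## 5. Lower Bounds for Arbitrary Space-Time Discretizations

**Theorem 5.1.** *Suppose that $k=2$, or that $3\le k\le n$ and $\alpha<\gamma_k$. There is $c>0$, depending only on $n$ and $\alpha$, such that every well posed discretization of a system satisfying (3.3) has*
$$\rho(\mathcal S)\ge c\,(M\delta t)^{-k}d_{\max}^{\,k-n}.$$

By Proposition 3.5 and scaling, it suffices to refute the following hypothesis.

**(H)** There are stable covers with density $\rho$ and diameter $d$ for which $\rho\,d^{\,n-k}$ is arbitrarily small.

We study the weights $p$ for which $\langle p,h_l\rangle$ is almost locally maximal at a place where the cover has few members. Under (H), all positive even weights have this property. Stability forces the barycenter of any such weight to be small. We then show that these weights can be tilted repeatedly, until the barycenter is too large.

For a stable cover, let $Y$ consist of all $h_l$ and all functions
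$$(1-s)\big(h_l(u)+\xi\cdot u-\alpha\big)+s\,h_{l'}(u),\qquad0\le s\le1, \tag{5.1}$$
where $(l,\xi,l')$ satisfies (3.4). Every $g\in Y$ lies pointwise below some $h_{l'}$ and is joined to it by a segment in $Y$.

Fix points $c_l\in A_l$ and put $\omega:=\int|u_1|\,d\sigma$. Then
$$0\le h_l(u)-c_l\cdot u\le d,\qquad\|x\cdot u\|=\omega|x|\quad(x\in\mathbb R^n). \tag{5.2}$$
In particular, (3.4) implies $|c_l-c_{l'}|\le d+2$, so (5.1) differs from $c_l\cdot u$ by a bounded amount. Only finitely many pairs $(l,l')$ therefore contribute to a given $\|\cdot\|$-ball. For each pair, the admissible $(\xi,s)$ form a compact set. Hence $Y$ meets every closed ball in a compact set.

**Definition 5.2.** A positive continuous function $p$ on the sphere is a *sparse normal* if for every $\eta>0$ there are a stable cover, one of its support functions $h$, and $r>0$ such that

**(a)** $\langle p,g-h\rangle\le\eta\|g-h\|$ for all $g\in Y$ with $\|g-h\|\le r$;

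**(b)** $\#\{l:\|h_l-h\|\le r\}\le\eta r^k$.

We denote the set of sparse normals by $\mathcal W$. It follows from the definition that a positive uniform limit of sparse normals is a sparse normal.

**Proposition 5.3.** *(i) Every $p\in\mathcal W$ satisfies $\big|\int u\,p\,d\sigma\big|\le\alpha\int p\,d\sigma$.*

*(ii) Under (H), every positive, even, continuous function belongs to $\mathcal W$.*

*Proof.* (i) The count in (b) is at least one, so $r\ge2$ when $\eta$ is small. For any unit vector $\xi$, stability gives $g:=h+\xi\cdot u-\alpha\in Y$, and $\|g-h\|\le2$. By (a),
$$\xi\cdot\int u\,p\,d\sigma-\alpha\int p\,d\sigma\le2\eta .$$
Let $\eta\to0$ and maximize over $\xi$.

(ii) Let $p$ be such a function, let $0<\eta<\min p$, and set $R:=(3+\|p\|/\eta)/\omega$. By (H), choose a stable cover with $2\operatorname{vol}B(R)\,\rho\,d^{\,n-k}\le\eta$. By averaging over centers, some ball $x_*+B(Rd)$ contains $c_l$ for at most $2\rho\operatorname{vol}B(Rd)\le\eta d^k$ indices $l$.

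Let $h_*$ be the support function of a member containing $x_*$, and put
$$\Psi(g):=\langle p,g\rangle-\eta\|g-h_*\| .$$
Since $p$ is even, (5.2) gives $0\le\langle p,h_l\rangle\le\|p\|d$ for all $l$. Thus $\Psi$ has a maximizer $h$ among the $h_l$, and $\|h-h_*\|\le\|p\|d/\eta$.

Since $\eta<\min p$, the functional $\Psi$ is increasing for the pointwise order. Hence $h$ maximizes it over all of $Y$, and the triangle inequality gives (a) for every $r$. Take $r=d$. If $\|h_l-h\|\le d$, then
$$\omega|c_l-x_*|\le\|h_l-h_*\|+2d\le(3+\|p\|/\eta)d .$$
So $c_l\in x_*+B(Rd)$, which proves (b). ∎

The next proposition is the key step. It says that a $k$-dimensional ellipsoid of positive weights centered at a sparse normal has a sparse normal on each closed half of its boundary.

**Proposition 5.4.** *Let $p\in\mathcal W$, let $q$ be a continuous map from the sphere to $\mathbb R^k$ with $|q|<p$ everywhere, and let $e\in\mathbb R^k$ be a unit vector. Then there is a unit vector $a\in\mathbb R^k$ with $a\cdot e\ge0$ and $p+a\cdot q\in\mathcal W$.*

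*Proof.* Set $\Lambda g:=\int gq\,d\sigma$ and $H:=1+\max|q|$, so that $|\Lambda g|\le H\|g\|$. Fix $\eta\in(0,1)$ with $2\eta<\min(p-|q|)$. Take a cover, $h$ and $r$ as in Definition 5.2 for a tolerance $\eta_0\le\eta$, which will be small in terms of $\eta$, $k$ and $H$ only.

**STEP 1: A half-line that mostly avoids the crowded points.**

Let $I:=\{l:\|h_l-h\|\le r\}$ and $z_l:=\Lambda(h_l-h)$ for $l\in I$. Define
$$E:=\big\{y\in\mathbb R^k:\ \#\{l\in I:|z_l-y|<\tau\}>\sqrt{\eta_0}\,\tau^k\text{ for some }\tau>0\big\}.$$
This set is open and contains every $z_l$. The balls occurring in its definition have bounded radii. By the Vitali covering lemma, $E$ is covered by the fivefold enlargements of a disjoint subfamily of them. Therefore
$$\operatorname{vol}E\le C_k\,\#I/\sqrt{\eta_0}\le C_k\sqrt{\eta_0}\,r^k ,$$
where $C_k$ depends only on $k$.

If $\eta_0$ is small enough, Fubini's theorem gives $y_0\perp e$ with $|y_0|\le\eta r/8$ such that
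$$G:=\{t\ge0:y_0+te\in E\}$$
has measure at most $\eta r/8$. Let $\chi(t)$ be the measure of $G\cap[0,t]$.

**STEP 2: A penalized maximization.**

For $g\in Y$ with $\|g-h\|\le r$, and $t\ge0$, put
$$\Phi(g,t):=\langle p,g-h\rangle-2\eta\|g-h\|-|y_0+te-\Lambda(g-h)|+3\chi(t)-\eta t .$$
By compactness, and because $\Phi\to-\infty$ as $t\to\infty$, there is a maximizer $(h',t')$. Write
$$y:=y_0+t'e,\qquad\tau:=|y-\Lambda(h'-h)| .$$
We have $\Phi(h,0)\ge-\eta r/8$, while (a) gives $\Phi(h',t')\le-\eta\|h'-h\|-\tau+3\eta r/8$. Hence
$$\|h'-h\|\le r/2,\qquad\tau\le r/2. \tag{5.3}$$

The function $h'$ is one of the $h_l$. Otherwise, for some $l'$, the function $\psi:=h_{l'}-h'$ is nonnegative and nonzero, and $h'+\theta\psi\in Y$ for $0\le\theta\le1$. For small $\theta>0$ this point is admissible by (5.3). It increases $\Phi$ by at least $\theta\langle p-2\eta-|q|,\psi\rangle>0$, a contradiction.

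Also $y\notin E$. Otherwise, since $E$ is open, a small increase of $t'$ would raise $\Phi$ at rate at least $3-1-\eta>0$.

As $\Lambda(h'-h)$ is one of the $z_l$, it lies in $E$, and so $\tau>0$. Define the unit vector
$$a:=\big(y-\Lambda(h'-h)\big)/\tau .$$
Since $\chi$ is nondecreasing, maximality under small increases of $t'$ gives $a\cdot e\ge-\eta$.

**STEP 3: Verification of (a) and (b) at $h'$.**

Let $r':=\eta\tau/H^2\le r/2$. Take $g\in Y$ with $\|g-h'\|\le r'$, which is admissible by (5.3), and put $\zeta:=\Lambda(g-h')$. Then
$$|\tau a-\zeta|\le\tau-a\cdot\zeta+\frac{|\zeta|^2}{2\tau}\le\tau-a\cdot\zeta+\eta\|g-h'\| .$$
Substituting this into $\Phi(g,t')\le\Phi(h',t')$ yields
$$\langle p+a\cdot q,\;g-h'\rangle\le3\eta\|g-h'\| .$$

If $\|h_l-h'\|\le r'$, then $l\in I$ and $|z_l-y|\le\tau+Hr'<2\tau$. Because $y\notin E$, the number of such $l$ is at most
$$\sqrt{\eta_0}\,(2\tau)^k=\sqrt{\eta_0}\,(2H^2/\eta)^k(r')^k\le\eta\,(r')^k ,$$
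provided $\eta_0$ is small enough.

Thus $p+a\cdot q$ satisfies (a) and (b) with tolerance $3\eta$. Let $\eta\to0$ along a sequence on which $a$ converges to a unit vector $a_*$. Replacing $a$ by $a_*$ adds at most $H|a-a_*|$ to the tolerance. Hence $p+a_*\cdot q\in\mathcal W$, and $a_*\cdot e\ge0$. ∎

*Proof of Theorem 5.1.* Assume (H). We derive a contradiction in each of the two cases.

**STEP 1: The case $\alpha<\gamma_k$.**

Fix $R>0$. For a continuous scalar or vector function $\varphi$ on $B(R)$, define
$$\widehat\varphi(u):=n\operatorname{vol}B(1)\int_0^Rs^n\varphi(su)\,ds .$$
For scalar $\varphi$, polar coordinates give $\int\widehat\varphi\,d\sigma=\int|x|\varphi\,dx$ and $\int u\,\widehat\varphi\,d\sigma=\int x\varphi\,dx$.

We construct positive probability densities $\varphi_m$ on $B(R)$ with $\widehat\varphi_m\in\mathcal W$, and positive definite matrices $Q_m$ with $-\nabla^2\log\varphi_m\succeq Q_m$. Write
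$$b_m:=\int x\varphi_m\,dx,\qquad s_m:=\int|x|^2\varphi_m\,dx,\qquad\theta:=\frac1{4R}.$$
Let $\varphi_0$ be the standard Gaussian conditioned on $B(R)$, and let $Q_0$ be the identity matrix. Then $\widehat\varphi_0$ is constant, so it lies in $\mathcal W$ by Proposition 5.3(ii).

Given $\varphi_m$ and $Q_m$, let $V_m$ be spanned by orthonormal eigenvectors for the $k$ smallest eigenvalues of $Q_m$. Let $P_m$ be the orthogonal projection onto $V_m$, and identify $V_m$ with $\mathbb R^k$. Put
$$\psi_m(x):=\theta P_m(x-b_m)\varphi_m(x),$$
so that $|\psi_m|\le\varphi_m/2$. Apply Proposition 5.4 with $p=\widehat\varphi_m$, $q=\widehat\psi_m$, and $e$ in the direction of $\int|x|^2\psi_m\,dx$. If this vector vanishes, take any $e$. We obtain a unit vector $a_m\in V_m$ such that
$$\varphi_{m+1}(x):=\big(1+\theta a_m\cdot(x-b_m)\big)\varphi_m(x)$$
satisfies $\widehat\varphi_{m+1}\in\mathcal W$ and $s_{m+1}\ge s_m$. It is again a probability density. The new factor lies in $[1/2,3/2]$, so the Hessian bound holds with
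$$Q_{m+1}:=Q_m+\tfrac14\theta^2a_ma_m^{\mathsf T}.$$

Let $\mu_m$ be the $k$-th smallest eigenvalue of $Q_m$. This sequence is nondecreasing, and
$$\frac{\det Q_{m+1}}{\det Q_m}=1+\tfrac14\theta^2a_m^{\mathsf T}Q_m^{-1}a_m\ge1+\frac{\theta^2}{4\mu_m}.$$
If $\mu_m$ were bounded, the determinants would grow exponentially. But $\det Q_m\le(1+m\theta^2)^n$, so $\mu_m\to\infty$.

We now use the Brascamp–Lieb inequality [7, Theorem 5.1]: a probability density $F(x)\exp(-x^{\mathsf T}Qx/2)$, with $F$ log-concave and $Q$ positive definite, has covariance at most $Q^{-1}$. Applied to $\varphi_m$, extended by zero, it gives
$$s_m-|b_m|^2\le\operatorname{tr}Q_m^{-1}\le k-1+n/\mu_m .$$
On the other hand, Proposition 5.3(i) and the Cauchy–Schwarz inequality give $|b_m|^2\le\alpha^2s_m$. Therefore
$$(1-\alpha^2)s_0\le(1-\alpha^2)s_m\le k-1+n/\mu_m .$$
Let $m\to\infty$ and then $R\to\infty$, so that $s_0\to n$. We get $n(1-\alpha^2)\le k-1$, that is, $\alpha\ge\gamma_k$. This is a contradiction.

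**STEP 2: The case $k=2$.**

We first prove the following claim for positive continuous functions $p^-,p^0,p^+$:

*If the segments $[p^-,p^0]$ and $[p^0,p^+]$ miss $\mathcal W$, then so does $[p^-,p^+]$.*

Let $\Pi$ be the affine map on $\mathbb R^2$ with $\Pi(0,1)=p^0$ and $\Pi(\pm1,0)=p^\pm$. Consider the triangle
$$T:=\{z\in\mathbb R^2:z_2\ge-\tau,\ |z_1|\le1-z_2\}.$$
Recall that $\mathcal W$ is closed among positive functions. Hence, for small $\tau\in(0,1)$, all functions in $\Pi(T)$ are positive, and $Z:=T\cap\Pi^{-1}(\mathcal W)$ is compact and misses the two slanted sides.

Suppose $Z$ meets the line $z_2=0$. Then $J(z):=z_2+\tau|z|^2/10$ has a nonnegative maximum over $Z$, at some point $z^*$. On the base of $T$ we have $J\le-\tau/2$, so $z^*$ is interior to $T$. Apply Proposition 5.4 with $p=\Pi(z^*)$, with $q=\theta(\partial_1\Pi,\partial_2\Pi)$ for small $\theta>0$, and with $e$ in the direction of $\nabla J(z^*)$. It gives a point $z^*+\theta a\in Z$ with
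$$J(z^*+\theta a)\ge J(z^*)+\tau\theta^2/10 .$$
This contradicts maximality and proves the claim.

For a unit vector $\xi$, let $p_\xi(u)$ be proportional to $\exp(s\,\xi\cdot u)$, with integral one. Its barycenter is $b\xi$, where $b\to1$ as $s\to\infty$. Fix $s$ so that $b>\alpha$. Since $n\ge2$, there are unit vectors $\xi_0,\dots,\xi_m$ with $\xi_m=-\xi_0$ and $b(1-|\xi_{j+1}-\xi_j|)>\alpha$ for all $j$.

By Proposition 5.3(i), each segment $[p_{\xi_j},p_{\xi_{j+1}}]$ misses $\mathcal W$. By the claim and induction, so does $[p_{\xi_0},p_{\xi_m}]$. Its midpoint is even, which contradicts Proposition 5.3(ii). ∎

Let $\rho^*(\delta t,D)$ be the infimum of $\rho(\mathcal S)$ over all decompositions with $d_{\max}\le D$ for which $\mathcal S-\delta t$ is well posed.

**Corollary 5.5.** *There are $c_0,c,C>0$, depending only on $n$ and $\alpha$, such that the following holds. Assume (3.3), $M\delta t\le c_0D$ and $LD\le c_0M$. With $\kappa=\max\{2,\lceil n(1-\alpha^2)\rceil\}$,*
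$$c\Big(\frac{D}{M\delta t}\Big)^{\kappa}\le D^n\rho^*(\delta t,D)\le C\Big(\frac{D}{M\delta t}\Big)^{\min\{\kappa+1,n\}} .$$
*Both bounds hold with the same exponent in the following cases.*

| Condition | Exact exponent |
|---|---|
| $n=2$ and $0<\alpha<1$ | $2$ |
| $\beta_2<\alpha<1$ | $2$ |
| $\beta_k<\alpha<\gamma_k$, where $3\le k\le n-1$ | $k$ |
| $\alpha<1/\sqrt n$ | $n$ |

*Proof.* The inequality $\alpha<\gamma_k$ is equivalent to $k\le\lceil n(1-\alpha^2)\rceil$. So Theorem 5.1 applies with $k=\kappa$. If $\kappa<n$, then $\alpha\ge\gamma_{\kappa+1}>\beta_{\kappa+1}$. Hence Theorem 4.1 always applies with $k=\min\{\kappa+1,n\}$. In each row of the table, both theorems apply with the listed exponent. ∎

**Remark 5.6.** For repulsion, a bound on the diameter is automatic. Take two agents, with $f_1$ given by (3.3), $\lambda<0$, and $f_2=0$. Suppose a cell contains the points $y\pm s\xi$ with $|\xi|=1$, and let agent 2 rest at $y$. If $s\ge R_{\max}+M/|\lambda|$, then along the trajectories from these two points,
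$$\pm\xi\cdot f_1\ge M\,\frac{s-R_{\max}}{s+R_{\max}} .$$
The right side exceeds $(M+v_{\max})/2$ when $s/R_{\max}$ is large in terms of $\alpha$. The successor cell then has diameter at least $2s+(M-v_{\max})\delta t$, which is impossible when $2s$ is close to $d_{\max}$. Thus $d_{\max}\le C(\alpha)(M/|\lambda|+M\delta t)$. For this system, the exponents in Corollary 5.5 therefore apply, as $\delta t\to0$, to the infimum over all well posed decompositions.

## 6. Conclusions

For saturated consensus and repulsion, with a fixed small bound on the cell diameter, we have determined to within one the exponent at which a well posed abstraction must grow as the time step decreases. We have determined it exactly on the intervals in Corollary 5.5. The order $\delta t^{-n}$ of [2] is optimal in the plane and whenever $v_{\max}/M<1/\sqrt n$. For $n\ge3$ it can be improved as soon as $v_{\max}/M>\beta_{n-1}\sim\sqrt{\pi/(2n)}$. If $v_{\max}\ge M$, the law $v_i=-f_i$ makes every discretization well posed. So the exponent jumps from $0$ to $2$ when the coupling begins to dominate.

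The exact exponent between the intervals remains open, the first case being $n=3$ and $1/\sqrt3\le\alpha\le\pi/4$. We have not optimized the constants, and we claim no gain when $M\delta t$ is comparable to the allowed diameter. It would also be useful to know whether any gain is possible with convex cells.

## 7. Appendix

**Fact I.** *For $2\le k\le n$ and $\varepsilon>0$, there are subspaces $F_1,\dots,F_m$ of dimension $n-k+1$ such that $\sum_s\big(F_s\cap B(1)\big)\subset B\big(m(\beta_k+\varepsilon)\big)$.*

*Proof.* The support function of the sum is $\sum_s|P_{F_s}u|$, where $P_F$ is the orthogonal projection onto $F$. Choose the $F_s$ independently and uniformly at random. For each unit vector $u$, the mean of $|P_{F_s}u|$ is $\beta_k$. By the law of large numbers, some choice satisfies $\frac1m\sum_s|P_{F_s}u|\le\beta_k+\varepsilon/2$ on a finite $\varepsilon/2$-net of the sphere. This average is $1$-Lipschitz in $u$, so it is at most $\beta_k+\varepsilon$ on the whole sphere. ∎

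**Fact II.** *Let $n\ge3$ and $\varepsilon>0$. Let $\{A_l\}$ be a cover of $\mathbb R^n$ by nonempty compact convex sets. Assume that it has finite diameter and that the number of members meeting a unit ball is uniformly bounded. Then there is a cell decomposition $\{S_l\}$ into finite unions of cubes with $S_l\subset A_l+B(\varepsilon)$ and $A_l\subset S_l+B(\varepsilon)$ for all $l$.*

*Proof.* Take a grid of closed cubes of diameter $\varepsilon$, called blocks. Call a collection of grid cubes *linked* if it is connected under the relation of sharing a facet. The blocks containing a given point are linked. Since $A_l$ is connected, the finitely many blocks meeting $A_l$ are therefore linked.

Join two indices if their sets meet a common block. This graph has bounded degree, so it has a proper coloring with finitely many colors $1,\dots,\nu$.

Divide each block into $\nu^n$ small cubes, indexed by $\{1,\dots,\nu\}^n$. The *cross of color $c$* in a block consists of the small cubes with at least $n-1$ indices equal to $c$. Each cross is linked. Crosses of the same color in two blocks sharing a facet have a linked union. Crosses of different colors have no small cube in common, because $2(n-1)>n$.

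In each block meeting $A_l$, assign to $l$ the cross of its color. No small cube is assigned twice, and the cubes assigned to $l$ are linked. Every block contains an assigned cube, because the $A_l$ cover $\mathbb R^n$. Within each block, assign the remaining small cubes one at a time, each to the owner of an assigned cube of that block with which it shares a facet.

Let $S_l$ be the union of the closed small cubes assigned to $l$. These sets cover $\mathbb R^n$ and have disjoint interiors. Each interior is connected, since the cubes are linked. Finally, $S_l$ lies in the union of the blocks meeting $A_l$ and has a point in each of them. This gives both inclusions. ∎
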